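\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\caI}{\mathcal{I}}
\newcommand{\caK}{\mathcal{K}}
\newcommand{\caM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\title{Dimension-Free Cheeger Inequalities for\\ Mutual and Directed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

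\begin{document}
\maketitle

\begin{abstract}
The conductance $\phi$ of a joint distribution measures how well its variables can be split into two groups that exchange little mutual or directed information per variable.
Yoshida's Cheeger inequality for submodular transformations applies to this quantity, but it loses a polynomial factor in the number of variables.
For arbitrary distributions, every algorithm that makes polynomially many entropy queries suffers such a loss.

In this paper, we remove the dependence on the dimension for all log-concave distributions and all entropically independent discrete distributions.
We prove a Cheeger inequality for an eigenvalue built from the Hessians of a smoothed Lov\'asz extension, which are ordinary graph Laplacians.
We also give a polynomial-time algorithm based on conditional sampling.
Up to an inverse-polynomial additive error, it finds a set of conductance $O(\phi+\log(2\kappa)\sqrt{\phi})$ for a log-concave distribution whose covariance has condition number $\kappa$, and $O(\sqrt{\eta\phi\log q})$ for an $\eta$-entropically independent distribution over an alphabet of size $q$.
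The square root is optimal under the small set expansion hypothesis.

For an isotropic log-concave distribution, we further show that one quadratic form controls the mutual information across every orthogonal splitting of the space.
This gives a dimension-free guarantee for finding nearly independent subspaces.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

The Cheeger inequality~\cite{Alon,AM} states that $\lambda_G/2\le\phi_G\le\sqrt{2\lambda_G}$, where $\phi_G$ is the conductance of a graph $G$ and $\lambda_G$ is the second eigenvalue of its normalized Laplacian.
The size of $G$ does not appear.
Thus, however large the graph is, we can efficiently find a set of conductance $O(\sqrt{\phi_G})$.

In statistics and machine learning, the objects to be partitioned are often random variables, and the cost of a cut is the information that crosses it~\cite{NB,ZS}.
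Let $X=(X_k)_{k\in U}$ be a family of $m$ random variables.
Each variable has an \emph{owner} in a set $V$ of size $n\ge2$ and a \emph{time} in $\{1,\ldots,\tau\}$.
The \emph{degree} $d(v)\ge1$ is the number of variables owned by $v$, and $\vol(S)=\sum_{v\in S}d(v)$.
We write $\bar S=V\setminus S$, and $X_{S,i}$ for the variables owned by $S$ at time $i$.
The \emph{directed information}~\cite{Massey} from $S$ to $\bar S$ is
\begin{equation}\label{eq:di}
  F(S)=\sum_{i=1}^{\tau}\caI\bigl(X_{S,\le i};X_{\bar S,i}\mid X_{\bar S,<i}\bigr).
\end{equation}
For $\tau=1$, this is the mutual information between the two sides.
The function $F$ is non-negative and submodular~\cite{ZS}, and $F(\emptyset)=F(V)=0$.
The \emph{conductance} is
\begin{equation}\label{eq:phi}
  \phi(S)=\frac{\min\{F(S),F(\bar S)\}}{\min\{\vol(S),\vol(\bar S)\}},\qquad
  \phi=\min_{\emptyset\subsetneq S\subsetneq V}\phi(S).
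\end{equation}

Yoshida~\cite{Yoshida} proved a Cheeger inequality for submodular transformations and presented mutual and directed information as new applications.
His inequality requires $F$ to be scaled into $[0,1]$.
For $n$ binary variables or $n$ binary time series, rounding even an exact eigenvector then guarantees only $O(\sqrt{n\phi})$ in the units of~\eqref{eq:phi}.
The algorithm of Svitkina and Fleischer~\cite{SF} for submodular sparsest cut guarantees $O(\sqrt{n/\log n}\,\phi)$, and they showed that this ratio is optimal with a value oracle.
Both guarantees are trivial already for $\phi=n^{-0.49}$.

Better bounds are known when $F$ is a sum of functions of few variables~\cite{LM} or of polymatroidal cut functions~\cite{COT}, but information does not come with such a decomposition.
The mutual information of a Gaussian can be compared with the graph of squared covariances, at a cost polynomial in the condition number.
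That graph is of no use for a general log-concave distribution, whose variables may be uncorrelated and yet strongly dependent.

\subsection{Our contributions}

We recover the guarantee known for graphs in two broad classes of distributions.
We replace the Lov\'asz extension of $F$ by a smooth convex function $g$ and consider the matrices
\[
  M_z=\nabla^2g(z)+\diag(\nabla g(z))\qquad(z\in\R^V).
\]
Each is a graph Laplacian plus a diagonal matrix.
The edge weights measure the dependence between pairs of variables, given a noisy observation of $X$ whose noise levels are set by $z$.
We denote by $\gamma$ the smallest non-trivial eigenvalue of a balanced average of these matrices, maximized over all such averages.
Section~\ref{sec:smoothing} gives the formal definitions.

Our algorithms use \emph{conditional sampling access}.
This is an oracle that samples $X$ given the values of some variables and, in the continuous case, given observations of other variables with independent Gaussian noise of prescribed variances.
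For a log-concave distribution, each call is an instance of log-concave sampling~\cite{LV}, and for a Gaussian it is linear algebra.
We count arithmetic operations and oracle calls.

\begin{theorem}\label{the:lc}
  Suppose that $X$ has a log-concave density and covariance $I\preceq\Sigma\preceq\kappa I$. Then
  \[
    \frac{\gamma}{6}\le\phi\le O\bigl(\gamma+\log(2\kappa)\sqrt{\gamma}\bigr).
  \]
  Given $\epsilon>0$ and conditional sampling access, we can find in $\poly(m,\log\kappa,1/\epsilon)$ time, with probability at least $9/10$, a set $S$ with $\phi(S)\le O(\phi+\log(2\kappa)\sqrt{\phi})+\epsilon$.
\end{theorem}

All hidden constants in this paper are universal.
Theorem~\ref{the:lc} assumes neither smoothness nor strong convexity.

Following Anari et al.~\cite{AJKPV}, we call a distribution on $[q]^U$ \emph{$\eta$-entropically independent}, where $\eta\ge1$, if
\begin{equation}\label{eq:ei}
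  \sum_{k\in U}D(\nu_k\|\mu_k)\le\eta\,D(\nu\|\mu)
\end{equation}
for every distribution $\nu$ and every $\mu$ obtained from the given distribution by conditioning on the values of a possibly empty set of variables.
Here $D$ is relative entropy, and $\nu_k,\mu_k$ are marginals.

\begin{theorem}\label{the:ei}
  Suppose that $X\in[q]^U$ is $\eta$-entropically independent. Then
  \[
    \frac{\gamma}{4\eta+2}\le\phi\le12\sqrt{\gamma\log q}.
  \]
  Given $\epsilon>0$, we can find, with probability at least $9/10$, a set $S$ with $\phi(S)\le O(\sqrt{\eta\phi\log q})+\epsilon$.
  This takes $\poly(m,q,1/\epsilon)$ time with conditional sampling access, or $\poly(m,\log q,1/\epsilon)$ time with an oracle for the entropies of subsets of the variables.
\end{theorem}

\begin{example}[Convex bodies]
  If $X$ is uniform on an isotropic convex body, then $\kappa=1$, and the guarantee is $O(\phi+\sqrt\phi)$.
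\end{example}

\begin{example}[Linear dynamical systems]
  Let $X_{V,i}=AX_{V,i-1}+W_i$, where $X_{V,0}=0$, $\|A\|\le1-\delta$, and the $W_i\in\R^n$ are independent isotropic log-concave vectors.
  After scaling, $\kappa\le4/\delta^2$.
  The guarantee for directed information is $O(\phi+\log(2/\delta)\sqrt\phi)$ for every $n$ and every horizon $\tau$.
\end{example}

\begin{example}[Point processes and spin systems]
  Determinantal point processes, including nonsymmetric ones, and the monomer distributions of monomer-dimer systems have $\eta=2$~\cite{AJKPV}.
  The conclusion of Theorem~\ref{the:ei} also holds for spectrally independent distributions~\cite{ALO} with bounded marginals (Remark~\ref{rem:si}).
\end{example}

\begin{example}[Graphs]\label{ex:graph}
  Let $U$ be the set of half-edges of a multigraph $G$, each owned by its endpoint, and let $\tau=1$.
  Independently for each edge, give its two halves the same fair bit.
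  Then $\eta=2$ and $\phi=\phi_G\log2$.
  With Gaussians of variance $2$ and correlation $1/2$ instead, we have $\kappa=3$ and $\phi=\frac12\phi_G\log\frac43$.
\end{example}

Both theorems follow from results on general submodular functions.
These use the notion of an \emph{$\eta$-smoothing} (Definition~\ref{def:smoothing}).

\begin{theorem}\label{the:cheeger}
  Let $F$ be non-negative and submodular with $F(\emptyset)=F(V)=0$, and let the degrees be positive integers with sum $m$.
  Let $g$ be an $\eta$-smoothing of $F$, and put $\omega=g(0)/m$. Then
  \[
    \frac{\gamma}{4\eta+2}\le\phi\le\max\bigl\{12\gamma,\ 6\sqrt{2\omega\gamma}\bigr\}.
  \]
\end{theorem}

\begin{theorem}\label{the:alg}
  In the setting of Theorem~\ref{the:cheeger}, suppose that we are given an upper bound $\Lambda$ on $m$, $\eta$, $\omega$, $\max_SF(S)$, and $1/\epsilon$.
  With probability at least $19/20$, we can find a set $S$ with
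  \[
    \phi(S)\le O\bigl(\eta\phi+\sqrt{\eta\omega\phi}\bigr)+\epsilon.
  \]
  The algorithm takes $\poly(\Lambda)$ time. It accesses $F$ only by evaluating matrices $M_z$ with $\|z\|\le\poly(\Lambda)$ to accuracy $1/\poly(\Lambda)$.
\end{theorem}

Finally, we let the cut be a subspace, as in independent subspace analysis~\cite{Cardoso}.
There one first whitens the distribution, so no condition number appears.

\begin{theorem}\label{the:subspace}
  Let $X\in\R^m$ be isotropic and log-concave.
  There is a positive-semidefinite quadratic form $Q$ on symmetric matrices such that every orthogonal projection $\Pi$ satisfies
  \[
    \frac{Q(\Pi)}{m}\le\frac{\caI(\Pi X;(I-\Pi)X)}{m}\le O\Bigl(\Bigl(\frac{Q(\Pi)}{m}\Bigr)^{1/12}\Bigr).
  \]
  Suppose that some projection of rank $m/2$ has mutual information at most $\epsilon m$.
  With conditional sampling access, we can then find in $\poly(m,1/\epsilon)$ time, with probability at least $9/10$, a projection whose rank and corank are $\Omega(m)$ and whose mutual information is $O(\epsilon^{1/24}m)$.
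\end{theorem}

On coordinate projections, $Q$ is the cut function of a single weighted graph.

\subsection{Proof sketch}

The defining property of a smoothing is that, at every point $z$, the gradient plus a multiple of the Hessian's cut function is a lower bound on $F$.
For entropy, this says that the dependences between one variable and the individual members of a set add up to little more than its dependence on the whole set.
It follows from~\eqref{eq:ei} in the discrete case and from the Brascamp--Lieb inequality in the log-concave case.
This property gives the left inequalities.

For the right inequalities, duality provides one Gaussian vector that has small expected energy for all the matrices $M_z$.
Sampling it and then maximizing over $z$ would bring in the dimension.
We instead run a Brownian motion with the same covariance and follow $g$ along it.
The mean of $g$ then grows at a rate governed by $\gamma$, and a drift handles the asymmetry of $F$.
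The only further loss is the starting value $g(0)$.
The matrices met along the path also serve as stochastic gradients, which gives the algorithm.

It remains to bound $g(0)$ linearly in $m$.
This is immediate for discrete variables.
For log-concave variables, we show that Gaussian noise of variance $t$ adds only $O(t^{1/10})$ entropy per coordinate.
Convexity shows that adding small independent copies of $X$ costs little entropy.
Guan's bound on stochastic localization~\cite{Guan} shows that a number of copies independent of $m$ suffices to imitate Gaussian noise.

\subsection{Discussions}

By Example~\ref{ex:graph} and the result of Raghavendra, Steurer, and Tulsiani~\cite{RST}, the term $\sqrt\phi$ in the algorithms of Theorems~\ref{the:lc} and~\ref{the:ei} cannot be replaced by $o(\sqrt\phi)$ under the small set expansion hypothesis.
This holds even for $\kappa=3$ and for $\eta=q=2$.

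With an entropy oracle, some assumption on the distribution is necessary.
The two hard instances of~\cite[Section~3.1]{SF} come from a uniform matroid and from a truncated direct sum of two uniform matroids.
Both are representable over a field of size $q=2^{O(n)}$, and the entropy function of a uniformly random codeword is $\log q$ times the rank function.
Hence polynomially many entropy queries cannot distinguish $\phi=\log q$ from $\phi=O(n^{-1/2}\log n)\log q$.
Every distribution on $n$ variables satisfies~\eqref{eq:ei} with $\eta=n$.
So, in this model, the factor $\eta^{1/2}$ in Theorem~\ref{the:ei} cannot be lowered to $\eta^c$ for any $c<1/4$.
We leave open the right exponent, and also whether the algorithm of Theorem~\ref{the:lc} must lose $\log\kappa$.
We do not claim that $\gamma$ itself can be computed efficiently.

Maximizing an eigenvalue over a family of graphs is the idea of reweighted eigenvalues~\cite{OZ,KLT}.
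Our balance condition and its multiplier correspond to the Eulerian condition and the vertex potential of Lau, Tung, and Wang~\cite{LTW}.
In those works, the input graph supplies the family.
Smoothing by random perturbation is standard in optimization~\cite{DBW}, and our two observation processes are the basic localization schemes of Chen and Eldan~\cite{CE}.
Baptista et al.~\cite{BMMZ} bounded conditional mutual information by the Hessian of the log-density under a log-Sobolev assumption.
The upper bound in Theorem~\ref{the:subspace} is in the same spirit and needs no such assumption.

\subsection{Organization}

Section~\ref{sec:pre} collects standard facts, and Section~\ref{sec:smoothing} defines smoothings and $\gamma$.
Sections~\ref{sec:cheeger} and~\ref{sec:alg} prove Theorems~\ref{the:cheeger} and~\ref{the:alg}.
Sections~\ref{sec:ei},~\ref{sec:lc}, and~\ref{sec:subspace} prove Theorems~\ref{the:ei},~\ref{the:lc}, and~\ref{the:subspace}, respectively.

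\section{Preliminaries}\label{sec:pre}

Logarithms are natural, and $C,c>0$ denote universal constants that may change from line to line.
We write $\one_S$ for the indicator vector of $S$, $b(S)=\langle b,\one_S\rangle$, and $\langle M,K\rangle=\tr(MK)$ for symmetric matrices.

All submodular functions satisfy $F(\emptyset)=0$; see~\cite{Fujishige} for the following facts.
The \emph{base polytope} $B(F)$ consists of the vectors $b$ with $b(V)=F(V)$ and $b(S)\le F(S)$ for all $S$.
The \emph{Lov\'asz extension} is
\begin{equation}\label{eq:lovasz}
  f(x)=\max_{b\in B(F)}\langle b,x\rangle=\int_{\R}\Bigl(F(\{v:x_v+u>0\})-F(V)\one[u>0]\Bigr)\dd u.
\end{equation}
Edmonds' algorithm finds a maximizer: order $V$ by decreasing $x_v$, and give $v$ its marginal value $F(v\mid R)=F(R\cup\{v\})-F(R)$ over the set $R$ of its predecessors.

We use the seminorm $\dev(x)=\min_{\alpha\in\R}\sum_vd(v)|x_v-\alpha|$.
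If $\bar x$ is the $d$-weighted mean of $x$, then the triangle inequality gives
\begin{equation}\label{eq:mean}
  \sum_vd(v)|x_v-\bar x|\le2\dev(x).
\end{equation}
A \emph{level set} of $x$ is a set $\{v:x_v>u\}$ other than $\emptyset$ and $V$.

\begin{lemma}\label{lem:sweep}
  Suppose that $F\ge0$ and $F(V)=0$.
  If every level set of $x$ has conductance at least $\psi$, then $f(x)\ge\psi\dev(x)$.
\end{lemma}
\begin{proof}
  Let $S_u=\{v:x_v>u\}$.
  Then $f(x)=\int F(S_u)\dd u$.
  Taking $\alpha$ to be a weighted median shows that $\dev(x)=\int\min\{\vol(S_u),\vol(\bar S_u)\}\dd u$.
\end{proof}

A random vector is \emph{isotropic} if it has mean $0$ and covariance $I$.
Marginals, conditional laws, and independent sums of log-concave vectors are log-concave.
Suppose that the density of $\mu$ is $e^{-\|x\|^2/(2s)}$ times a log-concave function.
Then, for every smooth $\psi$ and every distribution $\nu$,
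\begin{equation}\label{eq:bl}
  \Var_\mu\psi\le s\E\nolimits_\mu\|\nabla\psi\|^2,\qquad
  \Cov(\mu)\preceq sI,\qquad
  \|\E\nolimits_\nu x-\E\nolimits_\mu x\|^2\le2sD(\nu\|\mu).
\end{equation}
The first inequality is due to Brascamp and Lieb~\cite{BL} and implies the second.
The second, applied to all exponential tilts of $\mu$, gives the third by the variational formula for $D$.

We write $h$ for differential entropy.
For independent $A,B,G$, data processing gives
\begin{equation}\label{eq:sum}
  0\le h(A+B+G)-h(A+B)\le h(A+G)-h(A),
\end{equation}
because the two differences are $\caI(G;A+B+G)$ and $\caI(G;A+G)$.

\section{Smoothings and their Laplacians}\label{sec:smoothing}

\subsection{Smoothings}

\begin{definition}\label{def:smoothing}
  Let $F$ be submodular and $\eta\ge1$.
  A twice continuously differentiable function $g\colon\R^V\to\R$ is an \emph{$\eta$-smoothing} of $F$ if the following hold for every $z$.
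  \begin{itemize}
    \item[(S1)] $g(z)\ge f(z)$ and $\langle\nabla g(z),\one\rangle=F(V)$.
    \item[(S2)] The off-diagonal entries of $\nabla^2g(z)$ are non-positive.
    \item[(S3)] $\one_S^\top\nabla^2g(z)\one_S\le\eta\bigl(F(S)-\langle\nabla g(z),\one_S\rangle\bigr)$ for every $S\subseteq V$.
  \end{itemize}
  We call $g(0)$ the \emph{width} of $g$.
\end{definition}

By (S1), we have $\nabla^2g(z)\one=0$.
So $\nabla^2g(z)$ is the Laplacian of a graph with non-negative weights, $g$ is convex, and the left side of (S3) is the cut size of $S$ in that graph.
It follows that $\nabla g(z)\in B(F)$.
In particular, $\nabla g$ is bounded, and (S3) for singletons shows that $\nabla^2g$ is bounded.

\begin{lemma}\label{lem:closure}
  Let $g$ be an $\eta$-smoothing of a submodular function $H$ on a set $U$.
  \begin{itemize}
    \item[(i)] The function $g(-z)$ is an $\eta$-smoothing of $A\mapsto H(U\setminus A)-H(U)$.
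    \item[(ii)] For a map $o\colon U\to V$, the function $g(z\circ o)$ is an $\eta$-smoothing of $S\mapsto H(o^{-1}(S))$.
    \item[(iii)] If $g'$ is an $\eta$-smoothing of $H'$, then $g+g'$ is an $\eta$-smoothing of $H+H'$.
  \end{itemize}
\end{lemma}
\begin{proof}
  By~\eqref{eq:lovasz}, the Lov\'asz extension transforms in the same way as $g$, and (S1) and (S2) follow.
  In (i), condition (S3) for $A$ is the original condition for $U\setminus A$.
  In (ii), it is the original condition for $o^{-1}(S)$.
  In (iii), the conditions add.
\end{proof}

Let $o\colon U\to V$ be the owner map and $U_i$ the set of variables at time $i$.
Let $H_0(A)$ be the entropy of $X_A$ for $A\subseteq U$.
For $A\subseteq U_i$, let $H_i(A)$ be the entropy of $X_A$ given $X_{V,<i}$.
In the continuous case, these are differential entropies.
By the chain rule, the $i$-th term of~\eqref{eq:di} is the entropy of $X_{\bar S,i}$ given $X_{\bar S,<i}$, minus $H_i(U_i)$, plus $H_i(U_i\cap o^{-1}(S))$.
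Summing over $i$, we obtain
\begin{equation}\label{eq:decomp}
  F(S)=H_0\bigl(U\setminus o^{-1}(S)\bigr)-H_0(U)+\sum_{i=1}^\tau H_i\bigl(U_i\cap o^{-1}(S)\bigr).
\end{equation}
By Lemma~\ref{lem:closure}, $\eta$-smoothings of $H_0,\ldots,H_\tau$ yield an $\eta$-smoothing of $F$ whose width is the sum of their widths.

\subsection{The smallest non-trivial eigenvalue}

From here through Section~\ref{sec:alg}, we work in the setting of Theorem~\ref{the:cheeger}.
Let $\caM$ be the closed convex hull of $\{M_z:z\in\R^V\}$, which is compact.
Every $M\in\caM$ has the form $L+\diag(b)$, where $L$ is a graph Laplacian, $b=M\one\in B(F)$, and
\begin{equation}\label{eq:minorant}
  \one_S^\top L\one_S+\eta\,b(S)\le\eta F(S)\qquad(S\subseteq V).
\end{equation}
We call $M$ \emph{balanced} if $-b\in B(F)$ as well.
This is automatic for symmetric $F$, and hence for mutual information.
We define
\[
  \gamma=\sup_{\text{balanced }M\in\caM}\ \min\Bigl\{\frac{x^\top Mx}{\sum_vd(v)x_v^2}\ :\ x\neq0,\ \langle d,x\rangle=0\Bigr\}.
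\]
The proof below shows that balanced matrices exist and that $\gamma\ge0$.

Let $\caK$ be the set of matrices $K\succeq0$ with $Kd=0$ and $\sum_vd(v)K_{vv}=m$.
For $r\in\R^V$, put
\[
  \ell(M;K,r)=\langle M,K\rangle+\langle M\one,r\rangle+f(r).
\]

\begin{lemma}\label{lem:dual}
  We have $m\gamma=\inf_{K\in\caK,\,r\in\R^V}\max_{M\in\caM}\ell(M;K,r)$.
\end{lemma}
\begin{proof}
  For fixed $M$, the minimum of $\langle M,K\rangle$ over $\caK$ is $m$ times the minimum in the definition of $\gamma$.
  As $f$ is the support function of $B(F)$, the infimum of $\langle M\one,r\rangle+f(r)$ is $0$ if $M$ is balanced and $-\infty$ otherwise.
  Thus $m\gamma=\sup_M\inf_{K,r}\ell$.
  The function $\ell$ is continuous, affine in $M$, and convex in $(K,r)$, and $\caM$ is compact.
  Sion's minimax theorem gives the claim.
\end{proof}

\section{Cheeger Inequalities for Smoothings}\label{sec:cheeger}

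\subsection{Lower bound on conductance}

The left inequality of Theorem~\ref{the:cheeger} follows from Lemma~\ref{lem:dual} and the next lemma.

\begin{lemma}\label{lem:easy}
  There are $K^*\in\caK$ and $r^*$ with $\|r^*\|_\infty\le4\eta m$ such that $\ell(M;K^*,r^*)\le(4\eta+2)\phi m$ for every $M\in\caM$.
\end{lemma}
\begin{proof}
  Choose $S$ with $\phi(S)=\phi$ and $F(S)\le F(\bar S)$.
  Let $\delta=\vol(S)/m$, $x=\one_S-\delta\one$, and
  \[
    K^*=\frac{xx^\top}{\delta(1-\delta)},\qquad r^*=\frac{\eta-1+2\delta}{\delta(1-\delta)}\one_S.
  \]
  Then $K^*\in\caK$.
  Write $M=L+\diag(b)$.
  Since $b(V)=0$, we have $\sum_vb_vx_v^2=(1-2\delta)b(S)$.
  As $0\le\eta-1+2\delta\le\eta+1$, inequality~\eqref{eq:minorant} gives
  \[
    \delta(1-\delta)\,\ell(M;K^*,r^*)=\one_S^\top L\one_S+\eta\,b(S)+(\eta-1+2\delta)F(S)\le(2\eta+1)F(S).
  \]
  Both claims follow from $\delta(1-\delta)\ge\min\{\vol(S),\vol(\bar S)\}/(2m)\ge1/(2m)$.
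\end{proof}

\subsection{Upper bound on conductance}

Fix $K\in\caK$, $r\in\R^V$, and $\theta\ge2$.
Let $a=(K_{vv})_{v\in V}$ and $\xi\sim\mathcal N(0,K)$, and define
\begin{equation}\label{eq:path}
  z_s=\sqrt s\,\xi+\frac s2(a+r),\qquad y=\frac{2}{\theta^2}z_{\theta^2}=\frac2\theta\xi+a+r.
\end{equation}

\begin{lemma}\label{lem:round}
  Let $s$ be uniform on $[0,\theta^2]$ and independent of $\xi$. Then
  \begin{align}
    \E f(y)+f(r)&\le\E\ell(M_{z_s};K,r)+\frac{2\omega m}{\theta^2},\label{eq:num}\\
    \E\dev(y)+\dev(r)&\ge\frac{m}{3\theta}.\label{eq:den}
  \end{align}
\end{lemma}
\begin{proof}
  The first two derivatives of $g$ are bounded.
  For fixed $s>0$, Gaussian integration by parts therefore gives
  \[
    2\frac{\mathrm d}{\mathrm ds}\E g(z_s)=\E\bigl[\langle\nabla^2g(z_s),K\rangle+\langle\nabla g(z_s),a+r\rangle\bigr]=\E\ell(M_{z_s};K,r)-f(r).
  \]
  The average of the left side over $[0,\theta^2]$ is $2\theta^{-2}(\E g(z_{\theta^2})-g(0))$.
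  Since $g\ge f$ and $f$ is positively homogeneous, this is at least $\E f(y)-2\omega m/\theta^2$, which proves~\eqref{eq:num}.

  The vector $y'=-\frac2\theta\xi+a+r$ has the same law as $y$, and $\dev(y)+\dev(y')\ge\dev(y\pm y')$.
  Hence $\E\dev(y)\ge\max\{\frac2\theta\E\dev(\xi),\dev(a+r)\}$, and
  \[
    \E\dev(y)+\dev(r)\ge\max\Bigl\{\frac2\theta\E\dev(\xi),\dev(a)\Bigr\}\ge\frac{\E\dev(\xi)+\dev(a)}{\theta}.
  \]
  The weighted mean of $\xi$ is $0$ because $Kd=0$, and that of $a$ is $1$.
  By~\eqref{eq:mean} and $\sqrt{a_v}+|a_v-1|\ge1$,
  \[
    \E\dev(\xi)+\dev(a)\ge\frac12\sum_vd(v)\Bigl(\sqrt{2a_v/\pi}+|a_v-1|\Bigr)\ge\frac{m}{\sqrt{2\pi}}\ge\frac m3.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of the right inequality of Theorem~\ref{the:cheeger}]
  Lemma~\ref{lem:sweep} gives $f\ge\phi\dev$.
  By Lemmas~\ref{lem:dual} and~\ref{lem:round},
  \[
    \gamma\ge\frac{\phi}{3\theta}-\frac{2\omega}{\theta^2}\qquad(\theta\ge2).
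  \]
  Letting $\theta\to\infty$ shows that $\gamma\ge0$, and that $\phi=0$ if $\gamma=0$.
  If $\gamma>0$, take $\theta=\max\{2,\sqrt{2\omega/\gamma}\}$.
  Then $2\omega/\theta^2\le\gamma$, so $\phi\le6\theta\gamma$.
\end{proof}

\section{Finding a Set of Small Conductance}\label{sec:alg}

\subsection{Algorithm}

By convexity, (S1), and $\nabla g\in B(F)$, every $\beta>0$ satisfies
\[
  F(S)-\frac{g(0)}{\beta}\le\frac{g(\beta\one_S)-g(0)}{\beta}\le\langle M_{\beta\one_S}\one,\one_S\rangle\le F(S).
\]
Thus we can evaluate $F$, and by Edmonds' algorithm a subgradient of $f$, to inverse-polynomial accuracy.

Assume $\epsilon\le1$.
Let $\epsilon'=c\epsilon^2/\Lambda$ and $\mathcal C=\caK\times[-4\Lambda^2,4\Lambda^2]^V$.
For each power of two $\theta$ between $2$ and $4\sqrt{\Lambda/\epsilon'}$, start from any $(K_1,r_1)\in\mathcal C$ and do the following for $j=1,\ldots,T$.
\begin{enumerate}
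  \item Sample $\xi$ and $s$ as in Lemma~\ref{lem:round} for $(K_j,r_j)$. Put $M_j=M_{z_s}$, and let $y_j$ be the vector $y$ of~\eqref{eq:path}.
  \item Record all level sets of $y_j$ and $r_j$.
  \item Compute a subgradient $w_j$ of $f$ at $r_j$. Let $(K_{j+1},r_{j+1})$ be the Euclidean projection onto $\mathcal C$ of $(K_j,r_j)-T^{-1/2}(M_j,M_j\one+w_j)$.
\end{enumerate}
Finally, output the recorded set with the smallest estimated conductance.
Here $T$ is a sufficiently large polynomial in $\Lambda$, and each projection is a semidefinite program.

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{the:alg}]
  Step~3 is online gradient descent for the convex losses $\ell(M_j;\cdot,\cdot)$.
  The diameter of $\mathcal C$ and the norms of the subgradients are $\poly(\Lambda)$.
  So the average regret against any point of $\mathcal C$ is at most $\poly(\Lambda)/\sqrt T$~\cite{Zinkevich}.
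  Errors of norm $\rho$ in the subgradients add at most $\rho\poly(\Lambda)$.
  Comparing with the point $(K^*,r^*)\in\mathcal C$ of Lemma~\ref{lem:easy}, we obtain
  \[
    \frac1T\sum_{j=1}^T\ell(M_j;K_j,r_j)\le\Gamma m,\qquad\text{where }\Gamma=(4\eta+2)\phi+\epsilon'.
  \]
  Consider the run in which $\theta$ is within a factor of two of $\max\{2,\sqrt{\omega/\Gamma}\}$, and put
  \[
    A=\frac1T\sum_j\bigl(f(y_j)+f(r_j)\bigr),\qquad B=\frac1T\sum_j\bigl(\dev(y_j)+\dev(r_j)\bigr).
  \]
  Applying~\eqref{eq:num} conditionally on the earlier rounds gives $\E A\le(\Gamma+2\omega/\theta^2)m=O(\Gamma m)$.
  As $A\ge0$, Markov's inequality gives $A=O(\Gamma m)$ with probability $99/100$.

  By~\eqref{eq:den}, each summand of $B$ has conditional mean at least $m/(3\theta)$, and its conditional second moment is $\poly(\Lambda)$.
  Chebyshev's inequality for the martingale of deviations from these means gives $B\ge m/(6\theta)$ with probability $99/100$.
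  Also, all queried points have norm $\poly(\Lambda)$ with probability $99/100$; we stop if one does not.

  When these events hold, Lemma~\ref{lem:sweep} shows that some recorded set has conductance at most
  \[
    A/B=O(\theta\Gamma)=O(\Gamma+\sqrt{\omega\Gamma})\le O(\eta\phi+\sqrt{\eta\omega\phi})+\epsilon/2.
  \]
  Estimating the values of $F$ to within $\epsilon/4$ loses at most another $\epsilon/2$.
\end{proof}

\section{Entropically Independent Distributions}\label{sec:ei}

For a submodular function $H$ on $U$, put $\caI_H(k;A\mid R)=H(k\mid R)-H(k\mid R\cup A)$ for $k\notin A$.
This is non-negative, and for entropy it is the conditional mutual information.

\begin{lemma}\label{lem:logistic}
  Suppose that $\eta\ge1$ and that, for all $A,R\subseteq U$ and $k\notin A$,
  \begin{equation}\label{eq:weak}
    \sum_{l\in A}\caI_H(k;\{l\}\mid R)\le\eta\,\caI_H(k;A\mid R).
  \end{equation}
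  Let $f$ be the Lov\'asz extension of $H$, and let $\zeta$ have independent standard logistic coordinates.
  Then $g(z)=\E f(z+\zeta)$ is an $\eta$-smoothing of $H$ of width at most $\sum_k\caI_H(k;U\setminus\{k\}\mid\emptyset)$.
\end{lemma}
\begin{proof}
  Jensen's inequality gives $g\ge f$, and $g(z+\alpha\one)=g(z)+\alpha H(U)$.
  The function $g$ is smooth because the logistic density is smooth with exponentially decaying derivatives.
  This gives (S1).

  Let $R_u=\{l:z_l+\zeta_l+u>0\}$.
  This set grows with $u$ and contains each $l$ independently with probability $p_l=1/(1+e^{-z_l-u})$.
  The entrance time of $k$ has density $p_k(1-p_k)$.
  Since $H(k\mid R)=0$ for $k\in R$, Edmonds' algorithm gives
  \[
    \partial_kg(z)=\int p_k(1-p_k)\E H(k\mid R_u\setminus\{k\})\dd u=\int p_k\E H(k\mid R_u)\dd u.
  \]
  Every set function $\psi$ satisfies $\partial_l\E\psi(R_u)=p_l\E[\psi(R_u\cup\{l\})-\psi(R_u)]$.
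  Therefore
  \begin{equation}\label{eq:hess-discrete}
    -\partial_l\partial_kg(z)=\int p_kp_l\E\caI_H(k;\{l\}\mid R_u)\dd u\ge0\qquad(l\ne k),
  \end{equation}
  which is (S2).

  Fix $A\subseteq U$ and let $b=\nabla g(z)$.
  Adding the other elements to $A$ in the order of their entrance gives $H(U)-H(A)=\sum_{k\notin A}\int p_k\E H(k\mid R_u\cup A)\dd u$.
  Hence
  \[
    H(A)-b(A)=b(U\setminus A)-\bigl(H(U)-H(A)\bigr)=\sum_{k\notin A}\int p_k\E\caI_H(k;A\mid R_u)\dd u.
  \]
  Now sum~\eqref{eq:hess-discrete} over $k\notin A$ and $l\in A$, and use $p_l\le1$ and~\eqref{eq:weak}.
  This gives (S3).

  Every $b\in B(H)$ satisfies $H(k\mid U\setminus\{k\})\le b_k\le H(\{k\})$.
  The positive and negative parts of $\zeta_k$ both have mean $\log2<1$.
  Maximizing each term of $\langle b,\zeta\rangle$ separately gives the bound on $g(0)$.
\end{proof}

Note that~\eqref{eq:weak} always holds with $\eta=|U|$.
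So every submodular function has a smoothing, and the right inequality of Theorem~\ref{the:cheeger}, which does not involve $\eta$, applies without further assumptions.

\begin{proof}[Proof of Theorem~\ref{the:ei}]
  We verify~\eqref{eq:weak} for $H_0$.
  Condition on a value of $X_R$, and let $\mu$ be the resulting law.
  For a possible value $\sigma$ of $X_k$, define $\nu^\sigma$ by drawing $X_A$ from $\mu(\cdot\mid X_k=\sigma)$ and then drawing all other variables from $\mu(\cdot\mid X_A)$.
  Then $D(\nu^\sigma\|\mu)=D(\nu^\sigma_A\|\mu_A)$, so~\eqref{eq:ei} gives
  \[
    \sum_{l\in A}D(\nu_l^\sigma\|\mu_l)\le\eta\,D(\nu^\sigma_A\|\mu_A).
  \]
  Averaging over $\sigma$ and $X_R$ yields~\eqref{eq:weak}.
  It also holds for each $H_i$, since we may include the past in $R$.

  By Lemma~\ref{lem:logistic} and~\eqref{eq:decomp}, $F$ has an $\eta$-smoothing with $\omega\le2\log q$, and we may assume $\eta\le m$.
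  By the chain rule, directed information is at most the mutual information between the two sides.
  So every set has conductance at most $\log q$.
  This absorbs the linear terms of Theorems~\ref{the:cheeger} and~\ref{the:alg}, and the stated bounds follow.

  It remains to evaluate $M_z$.
  Let $u$ be the entrance time of $k$, and let $R$ be the set of earlier elements.
  Then $\partial_kg=\E H(k\mid R)$ and $-\partial_l\partial_kg=\E[p_l\,\caI_H(k;\{l\}\mid R)]$.
  These are means of random variables in $[0,\log q]$, so we can estimate them by sampling.
  Each sample needs at most two conditional entropies of a single variable.
  Each of those takes two entropy queries, or polynomially many conditional samples for inverse-polynomial accuracy.
\end{proof}

\begin{remark}\label{rem:si}
  Spectral independence is~\eqref{eq:ei} with the $\chi^2$-divergence in place of $D$.
  Suppose that it holds with constant $\eta_0$, and that every non-zero conditional marginal probability is at least $\beta$.
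  In the proof above, we then have $\nu_A^\sigma\le\mu_A/\beta$.
  Since $x\log x-x+1\ge\beta(x-1)^2/2$ on $[0,1/\beta]$, we get $\chi^2(\nu^\sigma_A\|\mu_A)\le(2/\beta)D(\nu^\sigma_A\|\mu_A)$.
  Together with $D\le\chi^2$, this gives~\eqref{eq:weak} with $\eta=2\eta_0/\beta$.
\end{remark}

\section{Log-Concave Distributions}\label{sec:lc}

From now on, $N$ is a standard Gaussian vector independent of $X$.

\subsection{Entropy of a small Gaussian perturbation}

We recall Eldan's stochastic localization~\cite{Eldan,KL}.
Let $X\in\R^m$ be isotropic and log-concave, and let $W_s$ be an independent Brownian motion.
Put $A_s=\Cov(X\mid sX+W_s)$.
Then $0\prec A_s\preceq I/s$, and $X=\int_0^\infty A_s\dd B_s$ for a Brownian motion $B$ in the filtration of $sX+W_s$.
In particular, $\int_0^\infty\E A_s^2\dd s=I$.

\begin{theorem}[Guan~\cite{Guan}; see also~\cite{KL}]\label{the:guan}
  For every $s>0$, we have $\E\tr A_s^2\le Cm$.
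\end{theorem}

The case of compact support implies the general case by truncation and Fatou's lemma.
We combine this bound with the martingale coupling of Eldan, Mikulincer, and Zhai~\cite{EMZ}.

\begin{lemma}\label{lem:clt}
  Let $X^{(1)},\ldots,X^{(J)}$ be independent copies of an isotropic log-concave vector in $\R^m$.
  Then $S_J=J^{-1/2}\sum_jX^{(j)}$ can be coupled with a standard Gaussian $G$ so that $\E\|S_J-G\|^2\le CmJ^{-1/4}$.
\end{lemma}
\begin{proof}
  Write $X^{(j)}=\int A_s^{(j)}\dd B_s^{(j)}$, and let $T_s=J^{-1}\sum_j(A_s^{(j)})^2$.
  By L\'evy's characterization, $\mathrm dB_s=(JT_s)^{-1/2}\sum_jA_s^{(j)}\dd B_s^{(j)}$ defines a Brownian motion, and $S_J=\int T_s^{1/2}\dd B_s$.
  The vector $G=\int(\E T_s)^{1/2}\dd B_s$ is standard Gaussian.
  By It\^o's isometry and the Powers--St{\o}rmer inequality~\cite{PS},
  \[
    \E\|S_J-G\|^2=\int_0^\infty\E\bigl\|T_s^{1/2}-(\E T_s)^{1/2}\bigr\|_F^2\dd s\le\int_0^\infty\E\|T_s-\E T_s\|_{\mathrm{tr}}\dd s.
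  \]
  The last integrand is at most $2\E\tr A_s^2\le Cm$ by Theorem~\ref{the:guan}.
  By Cauchy--Schwarz and independence, it is also at most $(m\E\tr A_s^4/J)^{1/2}\le m/(s^2\sqrt J)$.
  Use the first bound for $s\le J^{-1/4}$ and the second otherwise.
\end{proof}

\begin{lemma}\label{lem:modulus}
  Let $X\in\R^m$ be log-concave with covariance $\Sigma\succeq I$. For $0<t\le1$,
  \[
    h(X+\sqrt tN)-h(X)\le Cmt^{1/10}.
  \]
\end{lemma}
\begin{proof}
  Whitening $X$ changes the covariance of the noise to $t\Sigma^{-1}\preceq tI$, and further noise only increases the entropy.
  So we may assume that $X$ is isotropic.
  Put $\Phi(t)=h(X+\sqrt tN)$.
  Take $(S_J,G)$ from Lemma~\ref{lem:clt}, independent of $(X,N)$, and let $Y=X+\sqrt tS_J+\sqrt tN$.

  We first compare $h(Y)$ with $\Phi(t)$ by an argument of Cover and Zhang~\cite{CZ}.
  Let $p$ be the density of $X$.
  The vector $Z=(X+\sqrt tS_J)/(1+\sqrt{tJ})$ is a convex combination of copies of $X$.
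  Gibbs' inequality and the convexity of $-\log p$ give $h(Z)\le-\E\log p(Z)\le h(X)$.
  By~\eqref{eq:sum},
  \[
    h(Y)-\Phi(t)\le h(X+\sqrt tS_J)-h(X)\le m\log(1+\sqrt{tJ})\le m\sqrt{tJ}.
  \]

  Next, we replace $S_J$ by $G$, in the manner of Polyanskiy and Wu~\cite{PW}.
  The density $p_Y$ of $Y$ satisfies $-\nabla\log p_Y(Y)=\E[N\mid Y]/\sqrt t$ and $-\nabla^2\log p_Y(Y)=(I-\Cov(N\mid Y))/t\preceq I/t$.
  Let $\Delta=G-S_J$.
  The entropy of $Y+\sqrt t\Delta$ is $\Phi(2t)$.
  By Gibbs' inequality and Taylor's theorem,
  \[
    \Phi(2t)\le-\E\log p_Y(Y+\sqrt t\Delta)\le h(Y)+\sqrt{m\E\|\Delta\|^2}+\tfrac12\E\|\Delta\|^2\le h(Y)+CmJ^{-1/8}.
  \]

  With $J=\lceil t^{-4/5}\rceil$, we conclude that $\Phi(2t)-\Phi(t)\le Cmt^{1/10}$.
  As $t\to0$, we have $\Phi(t)\to h(X)$.
  Indeed, $\Phi(t)\ge h(X)$, and entropy is upper semicontinuous under weak convergence with converging second moments.
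  Summing the bound at $t/2,t/4,\ldots$ proves the lemma.
\end{proof}

For $t=1$, the lemma gives $h(X)\ge h(N)-Cm$.
This is the entropic form of the slicing theorem of Klartag and Lehec~\cite{KL}.
What we need in addition is the decay as $t\to0$.

\subsection{Smoothing by Gaussian observations}

Let $X$ be as in Theorem~\ref{the:lc}.
Fix a set $U'\subseteq U$, and let $Z$ be a possibly empty collection of variables outside $U'$.
We smooth the function
\[
  H(A)=h(X_A\mid Z)-\tfrac12|A|\log(2\pi e)\qquad(A\subseteq U').
\]
The term proportional to $|A|$ cancels in~\eqref{eq:decomp}, so this covers $H_0,\ldots,H_\tau$.

For $z\in\R^{U'}$, let $Y_k^z=X_k+e^{-z_k/2}N_k$ $(k\in U')$, and define
\[
  \Psi(z)=\caI(X_{U'};Y^z\mid Z),\qquad P(z)=\Cov(N\mid Y^z,Z).
\]
The function $\Psi$ is twice continuously differentiable.
The standard formulas for Gaussian channels~\cite{GSV,PP} read
\begin{equation}\label{eq:immse}
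  \partial_k\Psi=\tfrac12\E P_{kk},\qquad\partial_l\E P_{kk}=\E\bigl[\one[k=l]P_{kk}-P_{kl}^2\bigr].
\end{equation}
The conditional density of $N$ is the standard Gaussian density times a log-concave function.
By~\eqref{eq:bl}, we have $0\preceq P\preceq I$.
Hence $P^2\preceq P$, and
\begin{equation}\label{eq:row}
  \sum_{l\ne k}P_{kl}^2\le P_{kk}(1-P_{kk}).
\end{equation}

\begin{lemma}\label{lem:tail}
  For every $z$, we have $\E P_{kk}\le\kappa e^{z_k}$ and $1-\E P_{kk}\le Cme^{-z_k/10}$.
\end{lemma}
\begin{proof}
  The first bound follows from $P_{kk}=e^{z_k}\Var(X_k\mid Y^z,Z)$.
  For the second, we may assume $z_k\ge1$.
  By~\eqref{eq:immse}, the quantity $1-\E P_{kk}$ equals $-2\partial_kh(Y^z,Z)$ and is non-increasing in $z_k$.
  It is therefore at most $2(h(Y^{z-\one_{\{k\}}},Z)-h(Y^z,Z))$.
  This entropy difference comes from adding noise of variance at most $2e^{-z_k}$ to one coordinate.
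  By~\eqref{eq:sum}, it is at most the entropy gained by adding such noise to every coordinate of $(X_{U'},Z)$.
  Lemma~\ref{lem:modulus} bounds the latter.
\end{proof}

\begin{lemma}\label{lem:gauss}
  The function
  \[
    g(z)=\int_{\R}\Bigl(\Psi(z+u\one)-\frac12\sum_{k\in U'}\max\{z_k+u,0\}-H(U')\one[u>0]\Bigr)\dd u
  \]
  is a $1$-smoothing of $H$, and
  \begin{equation}\label{eq:width}
    g(0)\le\int_0^\infty\bigl(h(Y^{u\one}\mid Z)-h(X_{U'}\mid Z)\bigr)\dd u+C|U'|\log^2(2\kappa).
  \end{equation}
\end{lemma}
\begin{proof}
  For large positive $u$, the integrand is $h(Y^{z+u\one}\mid Z)-h(X_{U'}\mid Z)$, which decays exponentially by Lemma~\ref{lem:modulus}.
  For large negative $u$, it is $\Psi(z+u\one)\le\frac12\sum_k\log(1+\kappa e^{z_k+u})$.
  So the integral converges.
  For $z=0$, these two expressions are valid for all $u>0$ and all $u<0$, respectively, which gives~\eqref{eq:width}.

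  For any $z$ and $A=\{k:z_k>0\}$, we have
  \[
    \Psi(z)\ge\caI(X_A;Y_A^z\mid Z)=h(Y^z_A\mid Z)-\frac12\sum_{k\in A}\bigl(\log(2\pi e)-z_k\bigr)\ge H(A)+\frac12\sum_{k\in A}z_k.
  \]
  Apply this at $z+u\one$ and compare with~\eqref{eq:lovasz}.
  We see that $g$ dominates the Lov\'asz extension of $H$.
  A change of variables gives $g(z+\alpha\one)=g(z)+\alpha H(U')$.

  By~\eqref{eq:row} and Lemma~\ref{lem:tail}, we may differentiate under the integral.
  For $l\ne k$, we obtain
  \begin{equation}\label{eq:derivs}
  \begin{split}
    \partial_kg(z)&=\frac12\int\bigl(\E P_{kk}(z+u\one)-\one[z_k+u>0]\bigr)\dd u,\\
    -\partial_l\partial_kg(z)&=\frac12\int\E P_{kl}(z+u\one)^2\dd u.
  \end{split}
  \end{equation}
  These are continuous in $z$.
  Since $\partial_kg$ is invariant under shifts by $\one$, the derivative $\partial_k^2g$ also exists and is continuous.
  This proves (S1) and (S2).

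  For (S3), fix $A\subseteq U'$, and let $B=U'\setminus A$ and $b=\nabla g(z)$.
  Write $Y=Y^{z+u\one}$, and put $P'_{kk}=\Var(N_k\mid Y,Z,N_A)$ for $k\in B$.
  Given $Y$, knowing $N_A$ is the same as knowing $X_A$.
  So~\eqref{eq:immse}, applied conditionally on $X_A$, shows that the $u$-derivative of $\caI(X_B;Y_B\mid Z,X_A)$ is $\frac12\sum_{k\in B}\E P'_{kk}$.
  As in the first paragraph, this mutual information minus $\frac12\sum_{k\in B}\max\{z_k+u,0\}$ tends to $0$ as $u\to-\infty$ and to $H(U')-H(A)$ as $u\to\infty$.
  Consequently,
  \begin{equation}\label{eq:slack}
    H(A)-b(A)=b(B)-\bigl(H(U')-H(A)\bigr)=\frac12\sum_{k\in B}\int\E[P_{kk}-P'_{kk}]\dd u.
  \end{equation}

  Now condition on $(Y,Z)$ and fix $k\in B$.
  Put
  \[
    \sigma=\sum_{l\in A}P_{kl}^2,\qquad W=\sum_{l\in A}P_{kl}N_l,\qquad\widehat N=\E[N_k\mid N_A].
  \]
  Then $\Cov(\widehat N,W)=\Cov(N_k,W)=\sigma$, and $\Var W\le\sigma$ because $P\preceq I$.
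  By Cauchy--Schwarz and the law of total variance, $\sigma\le\Var\widehat N=P_{kk}-\E P'_{kk}$.
  Substituting this into~\eqref{eq:slack} and using~\eqref{eq:derivs} gives (S3) with $\eta=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:lc}]
  By Lemma~\ref{lem:gauss} and~\eqref{eq:decomp}, $F$ has a $1$-smoothing.
  Let $Y=X+e^{-u/2}N$.
  Conditioning on the noisy past instead of the exact past increases entropy, so
  \[
    \sum_{i=1}^\tau\bigl(h(Y_{V,i}\mid X_{V,<i})-h(X_{V,i}\mid X_{V,<i})\bigr)\le h(Y)-h(X).
  \]
  By~\eqref{eq:width} and Lemma~\ref{lem:modulus}, the total width is at most $Cm\int_0^\infty e^{-u/10}\dd u+Cm\log^2(2\kappa)$.
  Thus $\omega=O(\log^2(2\kappa))$.
  Also, $F(S)\le\sum_kh(X_k)-h(X)=O(m\log(2\kappa))$.
  The stated bounds follow from Theorems~\ref{the:cheeger} and~\ref{the:alg}.

  To evaluate $M_z$, we use~\eqref{eq:derivs}.
  Its integrands are bounded by $1$.
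  By~\eqref{eq:row} and Lemma~\ref{lem:tail}, restricting the integrals to $|z_k+u|\le C\log(m\kappa/\rho)$ causes an error of at most $\rho$.
  We sample $u$ from this interval, generate $(Y,Z)$, and estimate $P$ by the empirical covariance of conditional samples of $N$.
  By~\eqref{eq:bl}, their centered coordinates have bounded fourth moments.
  Hence polynomially many samples give inverse-polynomial accuracy and failure probability.
\end{proof}

\section{Nearly Independent Subspaces}\label{sec:subspace}

Let $X$ be isotropic and log-concave, and put $P_t=\Cov(N\mid X+\sqrt tN)$.
For a symmetric matrix $Z$, define
\[
  Q(Z)=\frac12\int_0^\infty\E\|P_tZ-ZP_t\|_F^2\,\frac{\mathrm dt}{t}.
\]
In an orthonormal basis in which $Z=\diag(\lambda_1,\ldots,\lambda_m)$, this becomes
\begin{equation}\label{eq:Qgraph}
  Q(Z)=\sum_{k<l}w_{kl}(\lambda_k-\lambda_l)^2,\qquad w_{kl}=\int_0^\infty\E(P_t)_{kl}^2\,\frac{\mathrm dt}{t}.
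\end{equation}

\subsection{Bounds on mutual information}

\begin{proof}[Proof of the inequalities in Theorem~\ref{the:subspace}]
  Choose a basis in which $\Pi$ is diagonal, and write $X=(X_1,X_2)$ accordingly.
  The weights $w_{kl}$ are twice those in~\eqref{eq:derivs} at $z=0$.
  Adding (S3) for the two sides gives $Q(\Pi)\le\caI(X_1;X_2)$.
  Lemma~\ref{lem:modulus} also gives
  \begin{equation}\label{eq:trivial}
    \caI(X_1;X_2)\le h(N)-h(X)\le Cm.
  \end{equation}
  For the upper bound, we may therefore assume $Q(\Pi)\le m$.

  Let $Y=(Y_1,Y_2)=X+\sqrt tN$.
  Let $c_t$ be the expected squared Frobenius norm of one off-diagonal block of $P_t$, so that $Q(\Pi)=\int_0^\infty c_t\dd t/t$.
  Put $\Delta_i(t)=\E\|\E[N_i\mid Y]-\E[N_i\mid Y_i]\|^2$.
  We have $\caI(Y_1;Y_2)=\caI(X_1;Y_1)+\caI(X_2;Y_2)-\caI(X;Y)$, and this tends to $0$ as $t\to\infty$.
  By~\eqref{eq:immse},
  \begin{equation}\label{eq:miY}
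    \caI(Y_1;Y_2)=\frac12\int_t^\infty\bigl(\Delta_1(t')+\Delta_2(t')\bigr)\frac{\mathrm dt'}{t'}.
  \end{equation}

  To bound $\Delta_1(t)$, let $Y_2'$ be $Y_2$ plus independent Gaussian noise of covariance $sI$.
  By the orthogonality of conditional expectations,
  \[
    \Delta_1(t)=\E\bigl\|\E[N_1\mid Y]-\E[N_1\mid Y_1,Y_2']\bigr\|^2+\E\bigl\|\E[N_1\mid Y_1,Y_2']-\E[N_1\mid Y_1]\bigr\|^2.
  \]
  The Jacobian of $y\mapsto\E[N\mid Y=y]$ is $(I-P_t)/\sqrt t$.
  Given $(Y_1,Y_2')$, the law of $Y_2$ satisfies~\eqref{eq:bl} with parameter $s$.
  So the first term is at most $sc_t/t$.
  Given $Y_1$, the law of $N_1$ satisfies~\eqref{eq:bl} with parameter $1$.
  So the second term is at most $2\caI(N_1;Y_2'\mid Y_1)\le2\caI(X_2;Y_2')\le m/s$.

  Optimizing $s$ gives $\Delta_1(t)\le2\sqrt{mc_t/t}$, and the same bound holds for $\Delta_2(t)$.
  By~\eqref{eq:miY} and Cauchy--Schwarz, $\caI(Y_1;Y_2)\le2\sqrt{mQ(\Pi)/t}$.
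  Since $h(Y_i)\ge h(X_i)$, Lemma~\ref{lem:modulus} now gives
  \[
    \caI(X_1;X_2)\le\caI(Y_1;Y_2)+h(Y)-h(X)\le2\sqrt{mQ(\Pi)/t}+Cmt^{1/10}\qquad(0<t\le1).
  \]
  Take $t=(Q(\Pi)/m)^{5/6}$, or let $t\to0$ if $Q(\Pi)=0$.
\end{proof}

\subsection{SDP relaxation and rounding}

We round by sweeping over spectral projections, as in Hastings' Cheeger inequality for quantum expanders~\cite{Hastings}.

\begin{proof}[Proof of the algorithmic part of Theorem~\ref{the:subspace}]
  As in the proof of Theorem~\ref{the:lc}, we can estimate the coefficients of $Q$ to inverse-polynomial accuracy.
  Minimize $\E Q(Z)$ over centered Gaussian symmetric matrices $Z$ with $\tr Z=0$ and $\E Z^2=I$.
  This is a semidefinite program in the covariance of $Z$.
  For the promised projection $\Pi$, a standard Gaussian multiple of $2\Pi-I$ is feasible and has value $4Q(\Pi)\le4\epsilon m$.
  So we can find a solution of value at most $5\epsilon m$.

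  Write this solution as $Z=\sum_j\xi_jZ_j$ with independent standard Gaussians $\xi_j$ and $\sum_jZ_j^2=I$.
  Wick's formula and $\tr(Z_iZ_jZ_iZ_j)\le\tr(Z_i^2Z_j^2)$ give $\E\tr Z^4\le3m$, and hence $\E(\tr Z^2)^2\le3m^2$.
  By the Paley--Zygmund and Markov inequalities, with probability at least $1/12-2/50>0$ we have
  \[
    \tr Z^2\ge m/2,\qquad\tr Z^4\le150m,\qquad Q(Z)\le250\epsilon m.
  \]
  In this event, H\"older's inequality gives $\sum_k|\lambda_k|\ge cm$ for the eigenvalues $\lambda_k$ of $Z$.
  They sum to zero and have a bounded mean square.
  So, for a universal $c_0>0$, at least $c_0m$ of them exceed $c_0$ and at least $c_0m$ are below $-c_0$.

  Consider the graph~\eqref{eq:Qgraph} in an eigenbasis of $Z$.
  Each of its cuts has size at most $Cm$ by~\eqref{eq:trivial} and the left inequality of the theorem.
  Hence its total weight is $O(m)$.
  Choose $u$ uniformly from $[-c_0,c_0]$, and let $\Pi_u$ project onto the eigenvectors with $\lambda_k>u$.
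  Its rank and corank are at least $c_0m$, and
  \[
    \E Q(\Pi_u)\le\frac1{2c_0}\sum_{k<l}w_{kl}|\lambda_k-\lambda_l|\le C\sqrt{mQ(Z)}\le C\sqrt\epsilon\,m.
  \]
  Repeat a constant number of times.
  Among all the projections $\Pi_u$ with rank and corank at least $c_0m$, output the one with the smallest estimated value of $Q$.
  With probability $9/10$, that value is $O(\sqrt\epsilon\,m)$.
  The right inequality of the theorem then bounds its mutual information by $O(\epsilon^{1/24}m)$.
\end{proof}

\end{document}
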